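\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\la{\langle}\def\ra{\rangle}
\def\tto{\rightrightarrows}
\def\dom{{\rm dom}\,}\def\gph{{\rm gph}\,}\def\rge{{\rm rge}\,}\def\inte{{\rm int}\,}
\def\cA{\mathcal A}\def\cD{\mathcal D}\def\cJ{\mathcal J}

\title{\bf Global versus Local Cyclic Monotonicity\\ of Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. Monotonicity of a continuous operator with a convex domain can be checked locally. We ask whether the same is true for $n$-cyclic monotonicity and show that only the orders $2$ and $\infty$ are local. For each finite $n\ge3$, we construct a smooth mapping of the plane that is $n$-cyclically monotone near every point but is not $3$-cyclically monotone, and not even rectangular. We also determine how large this failure can be. In any normed space, local $n$-cyclic monotonicity yields a global five-point inequality. It follows that the quantity $\la T(x)-T(z),z-y\ra$, which is bounded above in $z$ for rectangular operators, grows at most like $\|z\|^p$ for every $p>\sin^2(\pi/n)$. This threshold is sharp. Since the growth is sublinear, a Br\'ezis--Haraux range theorem holds in reflexive Banach spaces under a purely local assumption.\\[1ex]
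{\bf Keywords}. local and global monotonicity, $n$-cyclic monotonicity, rectangular operators, ranges of sums\\[1ex]
{\bf Mathematics Subject Classification (2020)} 47H05, 49J53, 26B25}

\section{Introduction}\label{sec:intro}

The notions of {\em $n$-cyclic monotonicity} form a scale that joins the two basic classes of operators in convex and variational analysis. At $n=2$ we have the monotone operators, while the requirement for all $n$ singles out, by Rockafellar's theorem \cite{R66}, the restrictions of convex subdifferentials. The intermediate orders appear in the theory of Hammerstein equations, in the study of Fitzpatrick functions, and in variational representations of vector fields. We refer to \cite{BaH,BBBRW,BB,GG} and to the survey \cite{DKW}.

Much of the usefulness of these orders comes from one inequality. A single-valued operator $T$ is $3$-cyclically monotone exactly when
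\begin{equation}\label{three}
\la T(x)-T(z),z-y\ra\le\la T(x)-T(y),x-y\ra\quad\mbox{for all }\;x,y,z\in\dom T.
\end{equation}
In particular, the left-hand side is then bounded above in $z$. This weaker property is known as {\em rectangularity}, or $3^*$-monotonicity. It is the hypothesis under which Br\'ezis and Haraux \cite{BH} proved that the range of a sum is almost the sum of the ranges; see also \cite{BC,BWY}.

Inequality \eqref{three} involves triangles of arbitrary size, and so a {\em local} test for it would be valuable. Two known results suggest that there is one. Khanh, Khoa, Mart\'{\i}nez-Legaz, and Mordukhovich \cite[Theorem~3.1]{KKMM} proved that an operator with a convex domain, continuous along segments, is monotone once it is locally monotone around each point of its graph. Earlier results of this kind are discussed in \cite{LV}, and local maximal monotonicity is studied in \cite{KKMP}. For {\em linear} operators, Asplund \cite{A} characterized $n$-cyclic monotonicity by a sector condition with the angle $\pi/n$. One may thus expect that a nonlinear operator is $n$-cyclically monotone if it is so near every point, or if all of its derivatives satisfy Asplund's condition. We have not found this question addressed in the literature.

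The goal of this paper is to settle it. The expectation turns out to be {\em false for every finite $n\ge3$}, and no finite local order guarantees even rectangularity. Nevertheless, the local order has a precise global effect. If $T$ is continuous and locally $n$-cyclically monotone on an open convex set, then for all fixed $x$ and $y$ we have
\begin{equation}\label{growth}
\sup_{z\in\dom T}\frac{\la T(x)-T(z),z-y\ra}{(1+\|z\|)^p}<\infty\quad\mbox{whenever }\;p>\sin^2\frac{\pi}{n},
\end{equation}
and this may fail for any $p<\sin^2(\pi/n)$. The threshold does not depend on the space. It equals $3/4$ for $n=3$, and it interpolates between the linear growth of monotone operators $(n=2)$ and the boundedness for subdifferentials $(n=\infty)$. Estimate \eqref{growth} is strong enough to recover the Br\'ezis--Haraux conclusion for operators that need not be rectangular.

The paper is organized as follows. Section~\ref{sec:def} contains the definitions and three lemmas on mappings of the plane. Section~\ref{sec:single} treats single-valued operators and establishes the five-point inequality behind \eqref{growth}. Section~\ref{sec:plane} presents the counterexample, which also shows that the exponent is sharp. Section~\ref{sec:max} extends the estimate to set-valued maximal monotone operators and derives the range theorem. Section~\ref{sec:conc} lists some questions left open.

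In what follows, $X$ is a real normed space with dual $X^*$, and both carry their norm topologies. The domain, graph, and range of $T\colon X\tto X^*$ are denoted by $\dom T$, $\gph T$, and $\rge T$. The plane $\R^2$ is Euclidean, and $DS$ stands for the Jacobian of a mapping $S$.

\section{Global and Local Cyclic Monotonicity of Multifunctions}\label{sec:def}

Given pairs $(x_j,x_j^*)\in X\times X^*$, $j=1,\ldots,n$, their {\em cycle sum} is
\[
\sum_{j=1}^n\la x_j^*,x_j-x_{j+1}\ra,\quad\mbox{where }\;x_{n+1}:=x_1.
\]
It does not change if a common vector is added to all the $x_j^*$. For $T\colon X\tto X^*$ and $n\ge2$, we use the following terminology.

{\bf(i)} $T$ is {\em $n$-cyclically monotone}, briefly {\em $n$-monotone}, if any $n$ pairs from $\gph T$ have a nonnegative cycle sum. It is {\em cyclically monotone}, or {\em $\infty$-monotone}, if this holds for all $n$.

{\bf(ii)} $T$ is {\em locally $n$-monotone around} a point of its graph, $2\le n\le\infty$, if this point has a neighborhood $W$ such that $\gph T\cap W$ is the graph of an $n$-monotone operator. We call $T$ {\em locally $n$-monotone} if this holds around every point of $\gph T$.

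{\bf(iii)} A monotone operator $T$ is {\em rectangular} if
\[
\sup_{(z,z^*)\in\gph T}\la x^*-z^*,z-y\ra<\infty\quad\mbox{for all }\;x^*\in\rge T\;\mbox{ and }\;y\in\dom T.
\]

For $n=2$, item (ii) is the local monotonicity of \cite{KKMM}. Since pairs may be repeated, $n$-monotonicity implies $k$-monotonicity for $k\le n$. If $T$ is single-valued and continuous, then (ii) means that each point of $\dom T$ has a neighborhood on which $T$ is $n$-monotone. Inequality \eqref{three} expresses the nonnegativity of the cycle sum over $x,z,y$.

Let $0\le\theta<\pi/2$. A $2\times2$ matrix $M$ is called {\em $\theta$-sectorial} if for all $e,f\in\R^2$ we have
\begin{equation}\label{sector}
\la Me,e\ra\ge0\quad\mbox{and}\quad|\la Me,f\ra-\la Mf,e\ra|\le2\tan\theta\,\sqrt{\la Me,e\ra\la Mf,f\ra}.
\end{equation}
The first lemma is the planar case of Asplund's theorem \cite{A}. We recall its short proof.

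\begin{Lemma}\label{lem:matrix}
For $3\le n<\infty$ and $M=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, the following are equivalent:

{\bf(i)} $M$ is $n$-monotone.

{\bf(ii)} $M$ is $(\pi/n)$-sectorial.

{\bf(iii)} $a,d\ge0$ and $(b-c)^2\le\tan^2(\pi/n)\big(4ad-(b+c)^2\big)$.
\end{Lemma}
\begin{proof}
Each property implies that $M+M^\top$ is positive-semidefinite. Each holds for $M$ if and only if it holds for all $M+\delta I$ with $\delta>0$, and each is preserved by $M\mapsto B^\top MB$ with $B$ invertible. Thus we may suppose that $M+M^\top=2I$, so that $M$ is the multiplication by some $1+i\tau$ in $\mathbb C=\R^2$. Then both (ii) and (iii) say that $|\tau|\le\tan(\pi/n)$. The cycle sum over the points $x_j=\sum_{k=0}^{n-1}\zeta_ke^{2\pi ijk/n}$ equals
\[
2n\sum_{k=1}^{n-1}|\zeta_k|^2\sin\frac{\pi k}{n}\Big(\sin\frac{\pi k}{n}-\tau\cos\frac{\pi k}{n}\Big),
\]
and it is nonnegative for all choices of $\zeta_k$ under the same condition on $\tau$.
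\end{proof}

The next two lemmas relate local $n$-monotonicity, $3\le n<\infty$, to Jacobians.

\begin{Lemma}\label{lem:strict}
Let $S$ be a planar mapping of class $C^1$ around $\bar x$. If $M:=DS(\bar x)$ satisfies all the inequalities of Lemma~{\rm\ref{lem:matrix}(iii)} strictly, then $S$ is $n$-monotone on a neighborhood of $\bar x$.
\end{Lemma}
\begin{proof}
There is $\delta>0$ such that $M-\delta I$ is $n$-monotone. Hence the cycle sum of $M$ over $x_1,\ldots,x_n$ is at least $\frac\delta2\sum\|x_j-x_{j+1}\|^2$. On a small ball around $\bar x$, the mapping $Q:=S-M$ is Lipschitz continuous with constant $\delta/(2n)$. There its cycle sum satisfies
\[
\sum_j\la Q(x_j)-Q(x_1),x_j-x_{j+1}\ra\ge-\frac{\delta}{2n}\Big(\sum_j\|x_j-x_{j+1}\|\Big)^2\ge-\frac\delta2\sum_j\|x_j-x_{j+1}\|^2.
\]
Adding the two estimates gives the claim.
\end{proof}

\begin{Lemma}\label{lem:moll}
Let $G\subset\R^2$ be open, let $\Sigma\subset G$ be compact, and let $S\colon G\to\R^2$ be continuous and locally $n$-monotone. Denote by $S_\delta$ the convolution of $S$ with a smooth probability density supported in the ball of radius $\delta$ about the origin. There is $\delta_0>0$, depending only on $G$ and $\Sigma$, such that $DS_\delta$ is $(\pi/n)$-sectorial on $\Sigma$ for all $\delta\in]0,\delta_0[$.
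\end{Lemma}
\begin{proof}
Choose $\delta_0$ so that the closed $2\delta_0$-neighborhood $\Sigma'$ of $\Sigma$ lies in $G$. By the Lebesgue number lemma, $S$ is $n$-monotone on all subsets of $\Sigma'$ of sufficiently small diameter. A cycle sum of $S_\delta$ is an average of the cycle sums of $S$ over translated cycles. Therefore, given $\bar x\in\Sigma$ and $x_1,\ldots,x_n\in\R^2$, the cycle sum of $S_\delta$ over the points $\bar x+\tau x_j$ is nonnegative for small $\tau>0$. Dividing it by $\tau^2$ and letting $\tau\downarrow0$ shows that $DS_\delta(\bar x)$ is $n$-monotone. Now apply Lemma~\ref{lem:matrix}.
\end{proof}

These lemmas apply to general spaces through {\em plane sections}. Given a single-valued operator $T$ and vectors $x,e,f\in X$, put
\begin{equation}\label{section}
\varphi(s,t):=x+se+tf,\qquad S(s,t):=\big(\la T(\varphi(s,t)),e\ra,\ \la T(\varphi(s,t)),f\ra\big).
\end{equation}
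The cycle sums of $S$ are those of $T$ over the image points, whether or not $e$ and $f$ are independent. So if $T$ is continuous and locally $n$-monotone, then $S$ has the same properties on $\varphi^{-1}(\dom T)$.

\section{Global Consequences of Local Cyclic Monotonicity for Single-Valued Operators}\label{sec:single}

In this section, $\Omega\subset X$ is open and convex, and $T\colon\Omega\to X^*$ is continuous. We begin with the two ends of the scale, where nothing is lost in passing from local to global. The second assertion below is essentially the Poincar\'e lemma.

\begin{Proposition}\label{prop:ends}
If $T$ is locally $2$-monotone, then it is monotone. If $T$ is locally $n$-monotone for every finite $n$, then it is cyclically monotone.
\end{Proposition}
\begin{proof}
The first assertion is contained in \cite[Theorem~3.1]{KKMM}. To prove the second, take a triangle in $\Omega$ and parametrize it by \eqref{section} over a triangle $\Sigma\subset\R^2$. By Lemma~\ref{lem:moll}, the matrices $DS_\delta$ are $(\pi/n)$-sectorial on $\Sigma$ for all $n$, and hence symmetric. Green's theorem and the limit $\delta\downarrow0$ show that the circulation of $T$ around the triangle vanishes. Fix $x_0\in\Omega$ and set $\psi(x):=\int_0^1\la T(x_0+t(x-x_0)),x-x_0\ra\,dt$. Using the monotonicity of $T$, we get
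\[
\psi(y)-\psi(x)=\int_0^1\la T(x+t(y-x)),y-x\ra\,dt\ge\la T(x),y-x\ra,\quad x,y\in\Omega.
\]
Summation along any cycle completes the proof.
\end{proof}

Here is the main result for the intermediate orders. It replaces \eqref{three} by an inequality in which the segment $[x,y]$ is slightly prolonged at both ends.

\begin{Theorem}\label{th:five}
Let $3\le n<\infty$, $\sin^2(\pi/n)<p<1$, and $\alpha,\beta\in]0,1[$. There is a constant $C=C(n,p,\alpha,\beta)$ with the following property. Let $T\colon\Omega\to X^*$ be continuous and locally $n$-monotone, let $x_-,x_+,z\in\Omega$, and put
\[
x:=(1-\alpha)x_-+\alpha x_+,\qquad y:=(1-\beta)x_-+\beta x_+.
\]
Then for all $h\in]0,1]$ we have
\begin{equation}\label{five}
\la T(x)-T(z),z-y\ra\le C\,h^{-p}\Delta+h^{1-p}N,
\end{equation}
where $\Delta:=\la T(x_+)-T(x_-),x_+-x_-\ra$ and
\[
N:=\max\big\{0,\ \la T(x)-T(x_-),z-x\ra,\ \la T(x)-T(x_+),z-x\ra\big\}.
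\]
\end{Theorem}

The theorem is reduced to the following planar statement. Its proof follows weighted averages of the mapping over horizontal sections of a triangle, from the base to the apex. The weight starts as a point mass, is spread over the section at the rate $t^{1-p}$, and is then tilted slowly to move its barycenter.

\begin{Proposition}\label{prop:plane}
Let $0\le\theta<\pi/2$ and $\sin^2\theta<p<1$. Let $I=[\xi_-,\xi_+]$ be an interval of length $1$ containing $0$ and $\eta$ in its interior, and let $\Sigma$ be the triangle with vertices $(\xi_\pm,0)$ and $(0,1)$. There is $C=C(\theta,p,I,\eta)$ such that the following holds. If $S=(v,u)$ is of class $C^1$ around $\Sigma$, $S(0,0)=0$, and $DS$ is $\theta$-sectorial on $\Sigma$, then
\[
\eta v(0,1)-u(0,1)\le C\,h^{-p}\Delta+h^{1-p}N\quad\mbox{for all }\;h\in]0,1],
\]
where $\Delta:=v(\xi_+,0)-v(\xi_-,0)$ and $N:=\max\{0,-u(\xi_-,0),-u(\xi_+,0)\}$.
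\end{Proposition}
\begin{proof}
Put $q:=1-p$. Since $p/q>\tan^2\theta$, we can fix an integer $m\ge3$ with
\[
\omega:=\sqrt{(1-1/m)\,p/q}>\tan\theta.
\]
Integrals without limits are taken over $I$ with respect to $\xi$. We proceed in five steps.

\medskip\noindent{\bf Step~1.} {\em The weights.} Define $k(\xi):=k_0(1-\xi/\xi_\pm)^m$ for $\pm\xi\ge0$, and put $W:=-k'$ and $w:=k''$ for $\xi\ne0$. The constant $k_0>0$ is chosen so that $W(0+)-W(0-)=1$. Then $w$ is a probability density on $I$, positive inside $I$, and
\begin{equation}\label{weights}
kw=\Big(1-\frac1m\Big)W^2,\qquad W(\xi)=\frac{\xi_\pm-\xi}{m-1}\,w(\xi)\quad\mbox{for }\;\pm\xi>0.
\end{equation}
Note that $W$ is the signed tail of $w$, i.e., $W(\xi)=\int_\xi^{\xi_\pm}w$ for $\pm\xi>0$.

The mean of the probability density proportional to $e^{\sigma\xi}w(\xi)$ is continuous in $\sigma$ and tends to $\xi_\pm$ as $\sigma\to\pm\infty$. Let $\bar w$ be the density of this form with mean $\eta$, and let $\bar W$ be its signed tail. For some $\Lambda_0\ge1$ we have $w/\Lambda_0\le\bar w\le\Lambda_0w$, and so $0\le\bar W/W\le\Lambda_0$. Integration by parts gives
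\begin{equation}\label{parts}
\int wg=g(0)+\int Wg',\qquad\int\bar wg=g(0)+\int\bar Wg'\quad\mbox{for }\;g\in C^1(I).
\end{equation}
Next we fix the constants
\[
\Lambda:=(1+\tan\theta)(1+\Lambda_0),\qquad\gamma:=\min\Big\{q,\frac1{9\Lambda^3}\Big\},
\]
and choose $t_0\in]0,\gamma e^{-1/\gamma}]$ so small that
\begin{equation}\label{t0}
2\omega\sqrt{1-t_0}\ge2\tan\theta+\Lambda t_0(1+1/q).
\end{equation}
Put $t_1:=t_0e^{1/\gamma}$, so that $t_1\le\gamma$. None of these data depends on $S$.

\medskip\noindent{\bf Step~2.} {\em The averages.} Parametrize $\Sigma$ by $P(\xi,t):=((1-t)\xi,t)$ with $\xi\in I$ and $t\in[0,1]$. Let $e:=(1,0)$ and $f:=(-\xi,1)$, so that $P_\xi=(1-t)e$ and $P_t=f$. Set
\[
V:=\la S(P),e\ra=v(P),\qquad R:=\la S(P),f\ra=u(P)-\xi V.
\]
With $M:=DS(P)$, consider the following functions of $(\xi,t)$:
\[
a:=\la Me,e\ra,\quad b:=\la Mf,e\ra,\quad c:=\la Me,f\ra,\quad d:=\la Mf,f\ra.
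\]
The chain rule gives
\begin{equation}\label{chain}
V_\xi=(1-t)a,\qquad V_t=b,\qquad R_\xi+V=(1-t)c,\qquad R_t=d.
\end{equation}
By \eqref{sector} we have $a,d\ge0$, $|b+c|\le2\sqrt{ad}$, and $|b-c|\le2\tan\theta\sqrt{ad}$. Hence $|b|$ and $|c|$ do not exceed $(1+\tan\theta)\sqrt{ad}$. Define the functions of $t$
\begin{gather*}
F_0:=R(0,t)-\int\bar WV,\qquad F_1:=\int wR+\int(W-\bar W)V,\qquad F_2:=\int\bar wR,\\
K:=\int WV,\qquad\cA:=\int ka,\qquad\cD:=\int wd,\qquad\cJ:=\int|W|\sqrt{ad}.
\end{gather*}
Since $k$ is continuous and vanishes at $\xi_\pm$, we get $K=\int kV_\xi=(1-t)\cA\ge0$. It follows from \eqref{parts} and \eqref{chain} that
\begin{gather*}
F_1-F_0=(1-t)\int Wc,\qquad F_2-F_1=(1-t)\int(\bar W-W)c,\qquad K'=\int Wb,\\
F_0'=d(0,t)-\int\bar Wb,\qquad F_1'=\cD+\int(W-\bar W)b,\qquad F_2'=\int\bar wd.
\end{gather*}
In particular, $F_1-F_0-K'=\int W(c-b)-t\int Wc$. Consequently,
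\begin{equation}\label{bounds}
\begin{gathered}
|F_1-F_0-K'|\le(2\tan\theta+\Lambda t)\cJ,\qquad|F_2-F_1-K'|\le2\Lambda\cJ,\\
F_0'\ge-\Lambda\cJ,\qquad F_1'\ge\cD-\Lambda\cJ,\qquad F_2'\ge\cD/\Lambda.
\end{gathered}
\end{equation}
The first identity in \eqref{weights} and the arithmetic-geometric mean inequality yield
\begin{equation}\label{amgm}
c_1\cA+c_2\cD\ge2\sqrt{(1-1/m)\,c_1c_2}\;\cJ\quad\mbox{for all }\;c_1,c_2\ge0.
\end{equation}

\medskip\noindent{\bf Step~3.} {\em Spreading the point mass.} On $]0,t_0]$, put $\mu(t):=(t/t_0)^q$ and
\[
H_1:=(1-\mu)F_0+\mu F_1-\mu'K.
\]
We have $\mu''<0$, $\mu|\mu''|=(p/q)(\mu')^2$, and $\mu'\ge q/t_0$. Using \eqref{bounds}, \eqref{amgm}, and \eqref{t0} in this order, we obtain
\begin{align*}
H_1'&=\mu'(F_1-F_0-K')+(1-\mu)F_0'+\mu F_1'+|\mu''|K\\
&\ge-\mu'(2\tan\theta+\Lambda t)\cJ-\Lambda\cJ+\mu\cD+|\mu''|(1-t)\cA\\
&\ge\mu'\cJ\big(2\omega\sqrt{1-t_0}-2\tan\theta-\Lambda t_0-\Lambda t_0/q\big)\ge0.
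\end{align*}

\medskip\noindent{\bf Step~4.} {\em Moving the barycenter.} On $[t_0,t_1]$, the function $\lambda(t):=\gamma\log(t/t_0)$ increases from $0$ to $1$. Put
\[
H_2:=(1-\lambda)F_1+\lambda F_2-\frac\gamma tK.
\]
Here $t\le\gamma\le1/9$, and so $\Lambda\le\Lambda\gamma/t$ and $4(1-t)(1-1/m)\ge1$. By \eqref{bounds}, \eqref{amgm}, and the choice of $\gamma$,
\begin{align*}
H_2'&=\frac\gamma t(F_2-F_1-K')+(1-\lambda)F_1'+\lambda F_2'+\frac{\gamma}{t^2}K\\
&\ge-\frac{3\Lambda\gamma}{t}\cJ+\frac{\cD}{\Lambda}+\frac{\gamma(1-t)}{t^2}\cA\ge\frac{\cJ}{t}\Big(\sqrt{\gamma/\Lambda}-3\Lambda\gamma\Big)\ge0.
\end{align*}
Since $K\ge0$ and $\gamma\le q$, we have $H_1(t_0)\le H_2(t_0)$ and $H_2(t_1)\le F_2(t_1)$. Moreover, $F_2$ is nondecreasing on $[0,1]$, and $P(\xi,1)=(0,1)$ for all $\xi$. Combining these facts with Step~3 gives
\begin{equation}\label{top}
H_1(t)\le F_2(1)=u(0,1)-\eta v(0,1)\quad\mbox{for all }\;t\in]0,t_0].
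\end{equation}

\medskip\noindent{\bf Step~5.} {\em The estimate near the base.} Fix $t\in]0,t_0]$ and put $B:=N+\Delta/t$. The mapping $S$ is monotone on $\Sigma$ by the first condition in \eqref{sector}. As $S(0,0)=0$, this gives
\[
R(0,t)=u(0,t)\ge0\quad\mbox{and}\quad0\le\pm v(\xi_\pm,0)\le\Delta.
\]
Write the monotonicity inequality for the points $(\xi_\pm,0)$ and $P=(s,t)$, where $s=(1-t)\xi$:
\[
(\xi_\pm-s)V\le(\xi_\pm-s)v(\xi_\pm,0)+t\big(u(P)-u(\xi_\pm,0)\big)\le t\big(u(P)+B\big).
\]
Substituting $u(P)=R+\xi V$ turns this into
\[
(\xi_\pm-\xi)V\le t(R+B)\quad\mbox{for both signs and all }\;\xi\in I.
\]
One of the two left-hand sides is nonnegative, and so $R+B\ge0$. By the second identity in \eqref{weights}, we also have $WV\le t\,w\,(R+B)/(m-1)$. The definition of $H_1$ can be rewritten as
\[
H_1(t)=(1-\mu)R(0,t)+\mu\int wR-\int\chi WV,\quad\mbox{where }\;\chi:=\mu'-\mu+\bar W/W.
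\]
Observe that $\chi\ge0$, because $\mu'\ge q/t_0\ge1\ge\mu$. Since $t\le t_0\mu$ and $\Lambda t_0\le1$, we also get $t\chi\le q\mu+\Lambda t\le2\mu\le(m-1)\mu$. Therefore,
\[
H_1(t)\ge\mu\int wR-\mu\int w(R+B)=-\mu B.
\]
Taking $t=ht_0$ here and in \eqref{top} proves the proposition with $C=1/t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:five}]
Form the section \eqref{section} with $e:=x_+-x_-$ and $f:=z-x$, and put $\xi_-:=-\alpha$, $\xi_+:=1-\alpha$, and $\eta:=\beta-\alpha$. Then
\[
\varphi(\xi_\pm,0)=x_\pm,\qquad\varphi(\eta,0)=y,\qquad\varphi(0,1)=z,
\]
and the triangle $\Sigma$ lies in the open set $\varphi^{-1}(\Omega)$. By Lemma~\ref{lem:moll}, Proposition~\ref{prop:plane} with $\theta=\pi/n$ applies to $S_\delta-S_\delta(0,0)$ for all small $\delta$. Letting $\delta\downarrow0$ gives its conclusion for $(v,u):=S-S(0,0)$. For this mapping, the numbers $\Delta$ and $N$ of the proposition are those of the theorem, while
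\[
\eta v(0,1)-u(0,1)=\la T(z)-T(x),\eta e-f\ra=\la T(x)-T(z),z-y\ra.
\]
This is \eqref{five}.
\end{proof}

\begin{Corollary}\label{cor:growth}
If $T\colon\Omega\to X^*$ is continuous and locally $n$-monotone with $3\le n<\infty$, then \eqref{growth} holds for all $x,y\in\Omega$.
\end{Corollary}
\begin{proof}
We may suppose that $p<1$. Fix $\varepsilon>0$ so small that $x_-:=x-\varepsilon(y-x)$ and $x_+:=y+\varepsilon(y-x)$ belong to $\Omega$. Then $\Delta$ does not depend on $z$, and $N$ is bounded by a constant multiple of $1+\|z\|$. Take $h:=1/(1+\|z\|)$ in \eqref{five}.
\end{proof}

\begin{Remark}\rm
Proposition~\ref{prop:plane} allows any angle $\theta<\pi/2$. Thus \eqref{five} and \eqref{growth} hold, with $\theta$ in place of $\pi/n$, for every $C^1$ operator whose derivatives satisfy \eqref{sector} for all $e,f\in X$.
\end{Remark}

\section{Cyclic Monotonicity of Finite Order Is Not Local on the Plane}\label{sec:plane}

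We now show that the growth permitted by Corollary~\ref{cor:growth} actually occurs. The construction starts from the monotone operator associated, as in \cite{R70s}, with the convex-concave function $s^\ell t^r$.

\begin{Example}\label{ex}
Let $3\le n<\infty$ and $0<r<\sin^2(\pi/n)$. There exist a locally $n$-monotone $C^\infty$ mapping $T\colon\R^2\to\R^2$ and points $x,y,z_t\in\R^2$, $t\ge1$, such that
\begin{equation}\label{lower}
\|z_t\|\to\infty\quad\mbox{and}\quad\frac{\la T(x)-T(z_t),z_t-y\ra}{\|z_t\|^r}\to r\quad\mbox{as }\;t\to\infty.
\end{equation}
In particular, $T$ is neither rectangular nor $3$-monotone.
\end{Example}
\begin{proof}
Since $r/(1-r)<\tan^2(\pi/n)$, there is an even integer $\ell\ge2$ with
\begin{equation}\label{ell}
\frac{\ell r}{(\ell-1)(1-r)}<\tan^2\frac\pi n.
\end{equation}
On the half-plane $G:=\R\times]0,\infty[$, consider the mapping
\[
S(s,t):=\big(\ell s^{\ell-1}t^r,\ -rs^\ell t^{r-1}\big).
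\]

\noindent{\bf Step~1.} {\em $S$ is $n$-monotone near each point with $s\ne0$.} The entries of $DS$ are
\[
a=\ell(\ell-1)s^{\ell-2}t^r,\qquad b=-c=\ell rs^{\ell-1}t^{r-1},\qquad d=r(1-r)s^\ell t^{r-2}.
\]
For $s\ne0$ we have $a,d>0$, and $b^2/(ad)$ equals the left-hand side of \eqref{ell}. Thus Lemma~\ref{lem:strict} applies.

\medskip\noindent{\bf Step~2.} {\em $S$ is $n$-monotone near each point $(0,\bar t)\in G$.} The cycle sum of $S$ over the points $(s_j,t_j)$ is
\[
\Gamma=\sum_{j=1}^n\Big[\ell s_j^{\ell-1}t_j^r(s_j-s_{j+1})-rs_j^\ell t_j^{r-1}(t_j-t_{j+1})\Big],
\]
which is homogeneous of degree $\ell$ in $(s_1,\ldots,s_n)$. If the claim fails, there is a sequence of cycles with $\Gamma<0$ along which all the $t_j$ tend to $\bar t$. By homogeneity, we may rescale each of them so that $\max_j|s_j|=1$. Passing to a subsequence gives $s_j\to\bar s_j$ and
\[
\sum_{j=1}^n\ell\,\bar s_j^{\,\ell-1}(\bar s_j-\bar s_{j+1})\le0.
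\]
By the strict convexity of $s^\ell$, the $j$th term is at least $\bar s_j^{\,\ell}-\bar s_{j+1}^{\,\ell}$, with equality only if $\bar s_j=\bar s_{j+1}$. Hence all the $\bar s_j$ coincide. The rescaled cycles therefore shrink to $(1,\bar t)$ or to $(-1,\bar t)$, which contradicts Step~1.

\medskip\noindent{\bf Step~3.} {\em Passing to the whole plane.} Take a nondecreasing $C^\infty$ function $g$ on $]0,\infty[$ such that $g=0$ on $[1,\infty[$ and $g(t)\to-\infty$ as $t\downarrow0$. Put
\[
u(s,t):=g(t)-rs^\ell t^{r-1},\qquad\Psi(s,t):=\big(s,t+u(s,t)\big).
\]
For each $s$, the function $t\mapsto t+u(s,t)$ has derivative at least $1$ and maps $]0,\infty[$ onto $\R$. Thus $\Psi\colon G\to\R^2$ is a $C^\infty$ diffeomorphism, and we define $T$ by
\[
T\big(\Psi(s,t)\big):=\big(\ell s^{\ell-1}t^r,\ u(s,t)\big).
\]
With $u_j:=u(s_j,t_j)$, the cycle sum of $T$ over the points $\Psi(s_j,t_j)$ equals
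\[
\Gamma+\sum_jg(t_j)(t_j-t_{j+1})+\sum_ju_j(u_j-u_{j+1}).
\]
The last two sums are cycle sums of derivatives of convex functions on intervals, and so they are nonnegative. By Steps~1 and~2, $T$ is locally $n$-monotone.

\medskip\noindent{\bf Step~4.} {\em The growth.} Let $x:=(0,1)=\Psi(0,1)$, $y:=(1,1)$, and $z_t:=\Psi(1,t)=(1,t-rt^{r-1})$ for $t\ge1$. Then $T(x)=0$ and $T(z_t)=(\ell t^r,-rt^{r-1})$, whence
\[
\la T(x)-T(z_t),z_t-y\ra=rt^{r-1}\big(t-1-rt^{r-1}\big).
\]
Since $\|z_t\|/t\to1$, we arrive at \eqref{lower}. This rules out both rectangularity and \eqref{three}.
\end{proof}

\begin{Remark}\rm
The simplest instance can be checked by hand. For $n=3$, $r=1/2$, and $\ell=2$, condition \eqref{ell} reads $2<3$. Hence
\[
S(s,t)=\Big(2s\sqrt t,\ -\frac{s^2}{2\sqrt t}\Big)
\]
is locally $3$-monotone on the upper half-plane. Its cycle sum over $(0,1)$, $(1,25)$, $(1,1)$ is $0-\frac{12}5+2<0$.
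\end{Remark}

Together with the previous section, the example answers the question posed in the introduction.

\begin{Theorem}\label{th:class}
Let $X$ be a normed space of dimension at least $2$.

{\bf(i)} Let $2\le k\le n\le\infty$. Local $n$-monotonicity implies $k$-monotonicity for all continuous operators $T\colon X\to X^*$ if and only if $k=2$ or $n=\infty$.

{\bf(ii)} Let $3\le n<\infty$. The infimum of the exponents $p$ such that the supremum in \eqref{growth} is finite for all continuous locally $n$-monotone $T\colon X\to X^*$ and all $x,y\in X$ equals $\sin^2(\pi/n)$.
\end{Theorem}
\begin{proof}
The ``if'' part of (i) is Proposition~\ref{prop:ends}, and the upper bound in (ii) is Corollary~\ref{cor:growth}. For the rest, take a continuous linear surjection $Q\colon X\to\R^2$ with a linear right inverse $E$, and let $T$ be the mapping of Example~\ref{ex}. The cycle sums of $Q^*TQ$ over points $x_j$ are those of $T$ over $Qx_j$. Hence $Q^*TQ$ is locally $n$-monotone. At the points $Ex$, $Ey$, $Ez_t$, the numerator in \eqref{growth} is the same as in \eqref{lower}, and $\|Ez_t\|$ is comparable to $\|z_t\|$. It remains to recall that $r<\sin^2(\pi/n)$ was arbitrary.
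\end{proof}

The failure of $3$-monotonicity is not caused by degenerate Jacobians or by shrinking neighborhoods.

\begin{Corollary}\label{cor:lip}
For each finite $n\ge3$, there is a strongly monotone and Lipschitz continuous $C^\infty$ mapping $\R^2\to\R^2$ that is $n$-monotone on every set of diameter at most $1$ but is not $3$-monotone. All of its Jacobians are $n$-monotone.
\end{Corollary}
\begin{proof}
Take $T$ from Example~\ref{ex}, three points $x_j$ over which its cycle sum is negative, and a closed disc $D$ containing them. There is $\rho>0$ such that $T$ is $n$-monotone on all subsets of $D$ of diameter at most $\rho$. The sum $A:=T+N_D$, where $N_D$ is the normal cone mapping, is maximal monotone. Since $N_D$ is cyclically monotone, $A$ is also $n$-monotone over such subsets.

The Yosida approximation $A_\lambda$, $\lambda>0$, is Lipschitz continuous on $\R^2$, and its graph consists of the pairs $(x+\lambda x^*,x^*)$ with $(x,x^*)\in\gph A$. This change of variables increases cycle sums by $\frac\lambda2\sum\|x_j^*-x_{j+1}^*\|^2$, and the resolvent $x+\lambda x^*\mapsto x$ is nonexpansive. Thus $A_\lambda$ is $n$-monotone on every set of diameter at most $\rho$. For small $\lambda$, its cycle sum over the three points $x_j+\lambda T(x_j)$ is negative. These properties persist after adding a small positive multiple of the identity and mollifying at a small scale. A dilation of the variable makes $\rho=1$. The last assertion follows by differentiation as in Lemma~\ref{lem:moll}.
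\end{proof}

\section{Maximal Monotone Operators and Ranges of Sums in Reflexive Spaces}\label{sec:max}

This section deals with set-valued operators, for which local $n$-monotonicity concerns only neighborhoods of graph points. Let $X$ be a reflexive Banach space. The statements below do not depend on the choice of an equivalent norm, and so by the Troyanski--Asplund renorming theorem \cite{Tr} we assume that $X$ and $X^*$ are locally uniformly convex. The duality mapping $J\colon X\to X^*$, which is the gradient of $\frac12\|\cdot\|^2$, is then a homeomorphism.

We use the following standard facts about a maximal monotone operator $T\colon X\tto X^*$ and $\lambda>0$; see \cite{Adh,Bar,R70}. The operator $T+\lambda J$ is surjective. The Yosida approximation $T_\lambda:=(T^{-1}+\lambda J^{-1})^{-1}$ is single-valued and continuous on $X$, and $\|T_\lambda(x)\|\le{\rm dist}(0,T(x))$ for $x\in\dom T$. If $A$ is maximal monotone and $\dom A$ meets $\inte\dom T$, then $A+T$ is maximal monotone.

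\begin{Theorem}\label{th:set}
Let $T\colon X\tto X^*$ be maximal monotone and locally $n$-monotone with $3\le n<\infty$. Then for all $x,y\in\inte\dom T$, $x^*\in T(x)$, and $p>\sin^2(\pi/n)$ we have
\[
\sup_{(z,z^*)\in\gph T}\frac{\la x^*-z^*,z-y\ra}{(1+\|z\|)^p}<\infty.
\]
\end{Theorem}
\begin{proof}
We may suppose that $p<1$ and, replacing $T$ by $T-x^*$, that $x^*=0$. The homeomorphism $(z,z^*)\mapsto(z+\lambda J^{-1}z^*,z^*)$ of $X\times X^*$ maps $\gph T$ onto $\gph T_\lambda$. It does not decrease cycle sums, because $J$ is cyclically monotone. Hence $T_\lambda$ is locally $n$-monotone, and Theorem~\ref{th:five} applies to it with $\Omega=X$ and a constant $C$ independent of $\lambda$.

Choose $x_\pm\in\dom T$ as in the proof of Corollary~\ref{cor:growth}, and let $\kappa$ be the larger of the numbers ${\rm dist}(0,T(x_\pm))$. Given $(z,z^*)\in\gph T$, put $z_\lambda:=z+\lambda J^{-1}z^*$. We have $T_\lambda(x)=0$, $T_\lambda(z_\lambda)=z^*$, and $\|T_\lambda(x_\pm)\|\le\kappa$. Thus \eqref{five} gives
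\[
\la-z^*,z_\lambda-y\ra\le2C\kappa\|x_+-x_-\|\,h^{-p}+\kappa\|z_\lambda-x\|\,h^{1-p},\quad h\in]0,1].
\]
Let $\lambda\downarrow0$ and take $h:=1/(1+\|z\|)$.
\end{proof}

The Br\'ezis--Haraux theorem \cite{BH}, in one of its forms, states that $\rge(A+T)$ and $\rge A+\rge T$ have the same closure and the same interior provided that $A$ and $T$ are monotone, $A+T$ is maximal monotone, $\dom A\subset\dom T$, and $T$ is rectangular. By Example~\ref{ex}, the last assumption may fail for the operators in the next theorem. Once Theorem~\ref{th:set} is available, however, the regularization argument of \cite{BH} goes through, since it needs only sublinear growth. See \cite{BN,Re} for related extensions of that argument.

\begin{Theorem}\label{th:range}
Let $A,T\colon X\tto X^*$ be maximal monotone with $\dom A\subset\Omega:=\inte\dom T$, and let $T$ be locally $3$-monotone. Then the sets $\rge(A+T)$ and $\rge A+T(\Omega)$ have the same closure and the same interior. In particular, if $\dom T$ is open, this holds for $\rge(A+T)$ and $\rge A+\rge T$.
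\end{Theorem}
\begin{proof}
Denote $Z:=\rge A+T(\Omega)$ and note that $\rge(A+T)\subset Z$. It suffices to show that $Z$ lies in the closure of $\rge(A+T)$ and that $\inte Z\subset\rge(A+T)$. Fix $f^*\in Z$ and $p\in]3/4,1[$. Since $A+T$ is maximal monotone, for each $\lambda\in]0,1]$ there are $z_\lambda\in X$ and $z_\lambda^*\in T(z_\lambda)$ with
\[
f^*-\lambda Jz_\lambda-z_\lambda^*\in A(z_\lambda).
\]
Suppose that $f^*+g^*\in Z$, say $f^*+g^*=y^*+x^*$ with $y^*\in A(y)$, $x^*\in T(x)$, and $x\in\Omega$. The monotonicity of $A$ gives $\la x^*-z_\lambda^*-g^*-\lambda Jz_\lambda,z_\lambda-y\ra\ge0$. As $y\in\Omega$, Theorem~\ref{th:set} provides a constant $C$, independent of $\lambda$, such that
\begin{equation}\label{reg}
\la g^*,z_\lambda-y\ra+\lambda\|z_\lambda\|\big(\|z_\lambda\|-\|y\|\big)\le C(1+\|z_\lambda\|)^p.
\end{equation}

First take $g^*=0$. If $\lambda\|z_\lambda\|$ stayed away from zero along a sequence $\lambda\downarrow0$, then $\|z_\lambda\|\to\infty$ along it, and \eqref{reg} would contradict $p<1$. Hence the elements $f^*-\lambda Jz_\lambda$ of $\rge(A+T)$ converge to $f^*$.

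Now let $f^*\in\inte Z$, so that \eqref{reg} is available for every $g^*$ in a ball around the origin. Its second term is at least $-\|y\|^2/4$. Therefore, each such $g^*$ is bounded above on the vectors $z_\lambda/(1+\|z_\lambda\|)^p$. By the uniform boundedness principle these vectors are bounded, and so are the $z_\lambda$ because $p<1$. Along some sequence $\lambda\downarrow0$, the points $z_\lambda$ converge weakly to some $z$, while $f^*-\lambda Jz_\lambda\to f^*$ in norm. The maximal monotonicity of $A+T$ yields $f^*\in(A+T)(z)$.
\end{proof}

\begin{Remark}\rm
The order $3$ in Theorem~\ref{th:range} cannot be replaced by $2$. If $T$ is the rotation of $\R^2$ by a right angle and $A:=-T$, then $\rge(A+T)=\{0\}$, whereas $\rge A+\rge T=\R^2$.
\end{Remark}

\section{Conclusions and Future Research}\label{sec:conc}

The local-to-global principle for monotone operators holds at the two ends of the scale of cyclic monotonicity and at no order in between. Likewise, Asplund's criterion applied to Jacobians does not characterize nonlinear $n$-monotone mappings. What a finite local order does give is the five-point inequality \eqref{five}, with the sharp threshold $\sin^2(\pi/n)$ for its exponent, and with it the range theorem.

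Three questions remain open. We do not know whether the supremum in \eqref{growth} must be finite at the critical exponent $p=\sin^2(\pi/n)$. We also do not know whether Theorem~\ref{th:set} extends to boundary points $x$ of $\dom T$, which would allow $T(\Omega)$ to be replaced by $\rge T$ in Theorem~\ref{th:range}. Finally, in view of Corollary~\ref{cor:lip}, it would be interesting to find how large the ratio of the Lipschitz and strong monotonicity constants of a locally $n$-monotone mapping must be before $3$-monotonicity can fail.

\end{document}
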